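# Convex Rates Imply Non-Convex Rates for Stochastic Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods that correct for heterogeneous data, such as Edge-Consensus Learning (ECL), are designed for convex losses and then run on non-convex ones. Their non-convex theory has been built one family at a time, often with step sizes so small that local steps save no communication. General reductions retain the convex speed, but they wrap the method in an outer loop. We prove that no outer loop is needed. Suppose that a method has an average sequence that follows SGD in expectation, and a convex $\mathcal O(1/R)$ guarantee that tolerates gradient errors. Then the same method, unchanged, finds near-stationary points of weakly convex problems at the same rate. The method may be randomized, accelerated or nonlinear, and the convex guarantee is used as a black box. The admissible non-convexity is optimal up to a constant. As an application, the ECL with local steps and lossy links achieves linear speedup and accelerated communication without a bound on heterogeneity. With momentum and Chebyshev mixing, it matches the gradient and communication lower bounds simultaneously, without logarithmic factors.

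## 1 Introduction

In decentralized learning, nodes train a common model by exchanging messages with their neighbors. When their data differ, gossip averaging alone is slow, and each node needs a correction to its local gradient. The ECL [1], ProxSkip [2] and accelerated primal-dual methods [3] learn such corrections. For convex losses, they can also exploit local steps or momentum to save communication.

The non-convex case is less well understood. Takezawa, Niwa and Yamada [4] showed that the average iterate of the ECL follows SGD. They proved a non-convex rate for a variant with independent hyperparameters, the G-ECL, and left the rate of the ECL itself open. For ProxSkip, the non-convex communication bound of [5] with exact gradients does not improve with local steps.

Behind these results is a general question: *does a method that works for convex losses need a separate non-convex theory at all?* Known reductions [6–8] do not answer it, because they add a regularizer and restart the method. In a network, the restarts must also be coordinated across nodes.

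We show that the average-sequence property identified in [4], together with a robust convex rate, already implies a non-convex rate. Our contributions are the following.

- We prove a transfer theorem for general first-order methods (Theorem 1). It assumes neither linear updates nor a Lyapunov function, and the convex bound may have any constant in front.
- We apply it to the ECL with local steps, independently failing links and optional momentum (Theorem 2), and to a method with nonlinear compression (Theorem 4).
- We give a matching lower bound (Theorem 3), which also shows that the range of non-convexity in Theorem 1 is sharp.

**Table 1.** Complexity with exact gradients, in units of $\Delta/\varepsilon^2$. Here $\rho$ is the weak convexity, $L$ the smoothness and $p$ the spectral gap. Accuracy is measured as in Sec. 4; the first row also bounds the gradient norm itself.

| Method | Communication | Gradient steps | Outer loop |
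|---|---|---|---|
| ProxSkip [5] | $L/p$ | $L/p$ | No |
| Reduction [6, 7] applied to [3] | $\tilde{\mathcal O}(\sqrt{\rho L/p})$ | $\tilde{\mathcal O}(\sqrt{\rho L})$ | Yes |
| ECL (this work) | $\sqrt{\rho L/p}+\rho/p$ | $L+\rho/p$ | No |
| ECL, momentum and Chebyshev mixing (this work) | $\sqrt{\rho L/p}$ | $\sqrt{\rho L}$ | No |
| Lower bound on rings | $\sqrt{\rho L/p}$ | $\sqrt{\rho L}$ | |

**Notation:** We write $|\cdot|$ for the Euclidean norm. On $(\mathbb R^d)^n$ we use $\|x\|^2=\frac1n\sum_i|x_i|^2$ and the corresponding inner product. A vector in $\mathbb R^d$ is identified with $n$ copies of itself. The mean of $x$ is $\bar x$, and $\Pi x=x-\bar x$. A superscript $+$ denotes the next iterate, and $\mathbb E_r$ conditions on the history before iteration $r$.

## 2 Preliminary

### 2.1 Problem Setting

Node $i$ of a connected undirected graph holds $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize
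$$f(y)=\frac1n\sum_{i=1}^nf_i(y),\qquad f^\star=\inf f>-\infty.\tag{1}$$
Let $F(x)=\frac1n\sum_if_i(x_i)$, so that $\nabla F(x)=(\nabla f_i(x_i))_i$. Its Bregman divergence is
$$D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle.$$
The ideal correction at $y\in\mathbb R^d$ is $c^\star(y)=(\nabla f_i(y)-\nabla f(y))_i$.

### 2.2 Edge-Consensus Learning

Let $P$ be a symmetric stochastic matrix supported on the graph, with self-loops allowed. Put $\Lambda=(I-P)/2$, and let $p>0$ be its second smallest eigenvalue.

Node $i$ stores a model $a_i$, an averaged model $o_i$ and one variable $v_{ij}$ per neighbor. It computes a stochastic gradient $g_i$ at $x_i=(1-\beta)o_i+\beta a_i$ and updates
$$\begin{aligned}
a_i^+&=\frac{a_i-\eta g_i+q\sum_jP_{ij}v_{ij}}{1+q},\\
v_{ij}^+&=v_{ij}+b_{ij}\Big(a_j^+-\frac{v_{ij}+v_{ji}}2\Big),\\
o_i^+&=(1-\beta)o_i+\beta a_i^+.
\end{aligned}\tag{2}$$
Here $b_{ij}$ is a fresh Bernoulli variable with mean $q\in(0,1]$, indicating that a message from $j$ reaches $i$. The $b_{ij}$ are either all equal (synchronous local steps) or mutually independent (asynchronous or lossy links).

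For $\beta=1$ we identify $o$ with $a$. This is the ECL with $\theta=\frac12$, $\alpha_{i|j}=qP_{ij}/\eta$ and $v_{ij}=\mathbf A_{i|j}\mathbf z_{i|j}$ in the notation of [4]. Taking $\beta<1$ adds Nesterov-type momentum in the form used in [9].

## 3 Methods with a Convex Guarantee

### 3.1 Methods and Runs

**Definition 1 (Method).** A method has a state $z$, query points $x(z)\in(\mathbb R^d)^n$ and a center $w(z)\in\mathbb R^d$. The next state is a fixed measurable function of $z$, the oracle answer $g\in(\mathbb R^d)^n$ and fresh i.i.d. randomness. None of these maps depends on the objective.

Write $x_r=x(z_r)$ and $w_r=w(z_r)$. In a *run with errors* $\delta_r$, the oracle returns
$$g_r=\nabla F(x_r)+\delta_r+\xi_r.$$
The error $\delta_r$ is determined by the history. Given the history, the components of $\xi_r$ are independent, have mean zero and have variance at most $\sigma^2$. We assume that $x_r$ and $w_r$ are square integrable whenever the errors are.

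### 3.2 Property of Average Sequence

**Definition 2 (Average Sequence).** A method has effective step size $\eta'>0$ if
$$\mathbb E[w^+\mid z,g]=w-\eta'\bar g.\tag{3}$$

This is Lemma 1 of [4], required only in expectation. The method (2) satisfies it with $\eta'=\eta/2$ and $w=(\bar a+\bar v)/2$, where $\bar v=\frac1n\sum_{ij}P_{ij}v_{ij}$.

### 3.3 Convex Guarantee

A convex rate from an arbitrary state must account for the internal variables. We measure them by a residual $Q(z;y,c)$, which should be read as the squared distance from $z$ to a state resting at the point $y$ with corrections $c$. An integer $\tau$ bounds the time these variables need to settle.

**Definition 3 (Convex Guarantee).** Let $\tau\in\mathbb N$, $\nu\ge0$, $K\ge1$ and $\mu=1/(\eta'\tau)$. Let $Q\ge0$ be measurable, continuous in $(y,c)$ and independent of the objective, with
$$\begin{aligned}
\mu\big(|w(z)-y|^2+\|x(z)-y\|^2\big)&\le K\,Q(z;y,c),\\
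Q(z;y,c')&\le K\big(Q(z;y,c)+\|c-c'\|^2/L\big).
\end{aligned}\tag{4}$$
For convex $L$-smooth $f_1,\dots,f_n$ and a minimizer $x^\star$ of $f$, define the gap
$$\mathcal G(z)=\inf_y\{f(y)-f^\star+Q(z;y,c^\star(x^\star))\}.$$
The method has an *$(L,\tau,\nu,K)$ convex guarantee* if, for every such problem and minimizer, every initial state, every run with errors and every $N\ge1$,
$$\begin{aligned}
&\mathbb E\Big[\frac{|w_N-x^\star|^2}{\eta'}+\sum_{r<N}\big(\mathcal G(z_r)+D_F(x^\star,x_r)\big)\Big]\\
&\qquad\le K\Big(\frac{|w_0-x^\star|^2}{\eta'}+\tau\mathcal G(z_0)+\eta'(N+\tau)\sum_{r<N}\mathbb E\|\delta_r\|^2+N\nu\Big).
\end{aligned}\tag{5}$$

After division by $N$, this is a rate of order $1/(\eta'N)$ with noise floor $\nu$. The error term has the same form as for inexact gradient descent.

## 4 Setup

**Assumption 1 (Weak Convexity and Smoothness).** For some $0<\rho\le L/2$, each $f_i+\frac\rho2|\cdot|^2$ is convex and $L$-smooth.

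Arbitrary $L_0$-smooth losses satisfy this with $\rho=L_0$ and $L=2L_0$. We make no assumption relating different $f_i$.

We measure accuracy by
$$\mathcal S(x)=\inf_{y\in\mathbb R^d}\big\{|\nabla f(y)|^2+\rho^2\|x-y\|^2\big\}.$$
Thus $\mathcal S(x)$ is small when the nodes are near one point with a small gradient. Up to absolute constants, $\mathcal S$ is the Moreau-envelope measure of [10] plus $\rho^2$ times the squared consensus error. By smoothness, $|\nabla f(\bar x)|^2\le2(L/\rho)^2\mathcal S(x)$.

## 5 Convergence Results

All proofs are in the Appendix.

### 5.1 Main Theorem

**Theorem 1.** For every $K\ge1$ there is a constant $C_K$ with the following property. Suppose that a method satisfies (3) and has an $(L,\tau,\nu,K)$ convex guarantee. Suppose that Assumption 1 holds and
$$\rho\le\frac{\mu}{C_K}=\frac1{C_K\,\eta'\tau}.$$
Then every run without errors satisfies, for all $R\ge1$,
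$$\frac1R\sum_{r<R}\mathbb E\,\mathcal S(x_r)\le C_K\Big(\frac{\Delta}{\eta'R}+\mu\nu\Big),\tag{6}$$
where $\Delta$ is any upper bound on $f(w_0)-f^\star+Q(z_0;w_0,c^\star(w_0))$.

In words, the method works provided that its internal variables settle before negative curvature can act, which takes about $1/(\eta'\rho)$ iterations.

**Limitation:** Our proof gives $C_K=\exp(\mathrm{poly}(K))$. In the applications $K$ is an absolute constant, so the orders are unaffected, but the constants are not useful for tuning. Also, (5) asks for more than many published convex theorems state, since it covers arbitrary initial states and gradient errors. We verify it in full for each application.

### 5.2 Convergence Rate of the ECL

Start (2) from $a=o=x^0\in\mathbb R^d$ and $v_{ij}=x^0+u_{ij}$, where $u_{ij}=-u_{ji}$. The initial correction is $c_0=(\frac q\eta\sum_jP_{ij}u_{ij})_i$. Set
$$\Delta=f(x^0)-f^\star+\|c_0-c^\star(x^0)\|^2/L.\tag{7}$$
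The last term vanishes under the initialization used in the non-convex theorem of [4]. For $u=0$, it involves the heterogeneity at the single point $x^0$.

**Theorem 2.** There is an absolute constant $\gamma>0$ such that the following holds. Suppose that Assumption 1 holds and $\eta\rho(1+\eta L)\le\gamma pq^2$. Let $\tau=\lceil4\gamma/(\eta\rho)\rceil$. Take either $\beta=1/\tau$, or $\beta=1$ with $\eta L\le\frac14$. Then
$$\frac1R\sum_{r<R}\mathbb E\,\mathcal S(x_r)=\mathcal O\Big(\frac\Delta{\eta R}+\rho\eta\sigma^2\min\Big\{1,\ \frac1n+\frac{\eta L}{pq}\Big\}\Big).$$

**Corollary 1.** Under Assumption 1, the following hold for suitable $\eta$.

**Stochastic gradients:** The ECL ($\beta=1$) satisfies
$$\frac1R\sum_{r<R}\mathbb E\,\mathcal S(x_r)=\mathcal O\bigg(\sqrt{\frac{\rho\sigma^2\Delta}{nR}}+\Big(\frac{\rho L\sigma^2\Delta^2}{pqR^2}\Big)^{1/3}+\Big(L+\frac\rho{pq^2}\Big)\frac\Delta R\bigg).$$

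**Local steps:** Let $\sigma=0$ and $q=\min\{1,\sqrt{\rho/(pL)}\}$. For small $\varepsilon$, the ECL brings this average below $\varepsilon^2$ with $\mathcal O((\sqrt{\rho L/p}+\rho/p)\Delta/\varepsilon^2)$ expected messages per link.

**Momentum:** Let $\sigma=0$, $q=1$ and $\beta=1/\tau$, and use Chebyshev mixing (Sec. C.3). Then $\mathcal O(\sqrt{\rho L}\,\Delta/\varepsilon^2)$ gradient steps and $\mathcal O(\sqrt{\rho L/p}\,\Delta/\varepsilon^2)$ communication rounds suffice.

### 5.3 Lower Bound

An algorithm is *zero-respecting* if it starts at $0$ and each node uses only coordinates that have been non-zero in its own gradients or in messages it received. Any number of gradient steps is allowed between rounds. In one gradient step, every node may make one query.

**Theorem 3.** Consider the ring with $n$ divisible by $4$ and $P_{ij}=\frac12$ on its edges. Fix $0<\rho\le L/2$ and $\Delta>0$. For all sufficiently small $\varepsilon$, there is a problem satisfying Assumption 1, with $f(0)-f^\star\le\Delta$ and $c^\star(0)=0$, such that the following holds. To reach $\mathcal S(x)<\varepsilon^2$, every zero-respecting algorithm needs $\Omega(\sqrt{\rho L}\,\Delta/\varepsilon^2)$ gradient steps and $\Omega(\sqrt{\rho L/p}\,\Delta/\varepsilon^2)$ communication rounds.

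### 5.4 Compressed Communication

Let $\mathcal C_i$ be independent unbiased compressors, possibly nonlinear, with $\mathbb E|\mathcal C_i(y)-y|^2\le\chi|y|^2$. DIANA [11] keeps one model $x$ and updates
$$m_i=\mathcal C_i(g_i-c_i),\qquad x^+=x-\eta(\bar c+\bar m),\qquad c_i^+=c_i+\frac{m_i}{1+\chi}.$$

**Theorem 4.** Suppose that Assumption 1 holds and $\sigma=0$, and define $\Delta$ by (7). For suitable $\eta$, DIANA satisfies
$$\frac1R\sum_{r<R}\mathbb E\,\mathcal S(x_r)=\mathcal O\Big(\Big(L+\frac{\chi L}n+\chi\rho\Big)\frac\Delta R\Big).$$

Let $\mathcal C_i(y)$ equal $ny$ with probability $1/n$ and $0$ otherwise. This gives SAGA [12] with independent sampling, which therefore needs $\mathcal O((L+n\rho)\Delta/\varepsilon^2)$ component gradients in expectation.

### 5.5 Discussion

**Comparison with the G-ECL.** For $\rho=L/2$ and $q=1$, Corollary 1 bounds $|\nabla f(\bar x_r)|^2$ for the ECL itself. The rate has the form proved for the G-ECL in [4], without its additional factor $1+\|\mathbf W-\mathbf I\|_F^2/p^3$ on the variance in the second term. Rates of this order are known for related methods [5]. The gain over them appears when $\rho\ll L$: local steps then save communication, and $\rho$ replaces $L$ in the leading stochastic term.

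**Sharpness.** The method with momentum and Chebyshev mixing has a convex guarantee with $1/\eta'\asymp\sqrt{\mu L}$ for $\mu\lesssim L$. If (6) held for $\rho\gg\mu$, this method would violate Theorem 3.

**Why a black box suffices.** A bound that loses a factor $K$ cannot simply be iterated. We instead use it on many time scales. On each dyadic scale, the convex guarantee bounds the total error by the difference between two Moreau envelopes of $f$ (Lemma 3). These differences telescope across scales. The average-sequence property bounds their sum by the decrease of $f$ plus a fixed multiple of the same total error (Lemma 4). With enough scales, that multiple is absorbed.

## 6 Conclusion

A robust convex rate and an SGD-like average sequence together imply a non-convex rate for the unmodified method. Gains from local steps, momentum and variance reduction can therefore be established in the convex setting and transferred. For the ECL, this gives linear speedup on lossy networks and, with momentum and Chebyshev mixing, optimal gradient and communication complexity. We do not know whether $C_K$ can be made polynomial in $K$.

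## A Related Work

### A.1 Primal-Dual Algorithms

A convex rate for the ECL is given in [13]. For $q=\beta=1$, eliminating the edge variables from (2) gives an EXTRA-type recursion, and such recursions have a unified non-convex analysis [14]. Non-convex results with local steps include [5, 15], and exact Douglas–Rachford splitting is treated in [16]. These analyses use the specific update formulas, and they limit the step taken per communication to $\mathcal O(1/L)$.

### A.2 Convex-to-Non-Convex Reductions

Proximal-point reductions [6–8] and online-to-non-convex conversion [17] build a new algorithm from a convex one. Unmodified SGD and momentum SGD are analyzed for weakly convex losses in [10, 18]. We know of no earlier result that derives a non-convex rate for an unmodified method from a black-box convex rate.

### A.3 Proof Techniques

Convexifying by a quadratic is standard [6–8], and the envelope step in Lemma 4 follows [10]. The summation over scales resembles hole-filling arguments in elliptic regularity. In Sec. C, identity (13) is the usual Fejér identity for randomized splitting, as in [19], and (15) is the coupling inequality of [9]. The choice of $q$ parallels [2]. Theorem 3 distributes the hard function of [20] over a network in the manner of [21].

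## B Proof of Theorem 1

### B.1 Additional Notation

In this section, $\lesssim$ and $C$ hide factors bounded by a polynomial in $K$. We fix a largest scale $M\ge2$, to be chosen at the end, and assume
$$\rho\le\frac{\mu}{C_0M},\tag{8}$$
where $C_0\ge4$ is a sufficiently large polynomial in $K$. **No hidden factor depends on $M$.**

Let $B(\cdot,\cdot)\ge0$ be the Bregman divergence of the convex function $\psi=f+\frac\rho2|\cdot|^2$. For $y\in\mathbb R^d$, define
$$f_i^y(v)=f_i(v)+\tfrac\rho2|v-y|^2-\langle\nabla f(y),v-y\rangle.$$
These functions are convex and $L$-smooth. Their mean satisfies $f^y(v)-f^y(y)=B(v,y)$, so $y$ minimizes it. The gap of this problem is
$$\mathcal G^y(z)=\inf_v\{B(v,y)+Q(z;v,c^\star(y))\}.$$
The actual run on $F$ is a run on $F^y$ with errors
$$\delta_r=\nabla f(y)-\rho(x_r-y).$$
Since $c^\star(v)=\Pi\nabla F^y(v)$, smoothness and convexity give the first inequality below. The second follows from (4).
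$$\|c^\star(v)-c^\star(y)\|^2\le2L\,B(v,y),\qquad \mu\|x(z)-w(z)\|^2\lesssim\mathcal G^y(z).\tag{9}$$

For integers $1\le\ell\le M$, define the Moreau envelope
$$\Phi_\ell(w)=\min_y\Big\{f(y)+\frac\mu{2\ell}|y-w|^2\Big\}.$$
By (8), it has a unique minimizer $y_\ell(w)$. Put $h_\ell(w)=\frac\mu\ell|w-y_\ell(w)|^2$. Directly from the definitions,
$$|\nabla f(y_\ell(w))|^2=\frac\mu\ell h_\ell(w),\qquad h_\ell(w)\le2(f(w)-f^\star).$$
The quantity we bound is
$$e(z)=\mathcal G^{y_1(w)}(z)+h_1(w),\qquad w=w(z).$$
Write $e_r=e(z_r)$ and $\mathcal E=\sum_{r<R}\mathbb Ee_r$.

### B.2 Convergence Analysis

**Lemma 1 (Convex Guarantee along the Run).** Let $s\ge0$, $1\le\ell\le M$, $y=y_\ell(w_s)$ and $0\le N\le\ell\tau$. Then
$$\mathbb E_s\Big[\mu\tau|w_{s+N}-y|^2+\sum_{r=s}^{s+N-1}\big(\mathcal G^y(z_r)+D_{F^y}(y,x_r)\big)\Big]\lesssim\tau\big(\ell h_\ell(w_s)+\mathcal G^y(z_s)\big)+N\nu.$$

*Proof.* Condition on the history before iteration $s$, and apply (5) to $F^y$ from the state $z_s$. Let $Z$ be the maximum of the left side over the lengths $0,\dots,N$. It is finite by (5) and square integrability. By (9),
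$$\|\delta_r\|^2\lesssim\frac\mu\ell h_\ell(w_s)+\frac{\rho^2}\mu\mathcal G^y(z_r)+\rho^2|w_r-y|^2.$$
Summing over the window gives
$$\sum_r\mathbb E_s\|\delta_r\|^2\lesssim\mu\tau h_\ell(w_s)+\ell\rho^2Z/\mu.$$
We have $1/\eta'=\mu\tau$ and $\eta'(N+\tau)\le2\ell/\mu$. Hence (5) yields
$$Z\lesssim\tau\big(\ell h_\ell(w_s)+\mathcal G^y(z_s)\big)+N\nu+(\ell\rho/\mu)^2Z.$$
The last term is absorbed by (8). ∎

**Lemma 2 (Change of Reference Point).** For every state $z$ with center $w$:

(a) $\mathcal G^{y_\ell(w)}(z)\lesssim e(z)+\ell h_\ell(w)$ for $1\le\ell\le M$.

(b) $e(z)\lesssim\mathcal G^y(z)+\big(|\nabla f(y)|^2+\rho^2|w-y|^2\big)/\mu$ for every $y$.

Moreover, $e_0\lesssim\Delta$.

*Proof.* Take points $v,y,y'$, and put $k=\nabla\psi(y)-\nabla\psi(y')$ and $Q_v=Q(z;v,c^\star(y))$. The three-point identity, (4) and (9) give
$$\begin{aligned}
&B(v,y')+B(y',y)=B(v,y)+\langle k,v-y'\rangle,\\
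&\mathcal G^{y'}(z)\lesssim B(v,y')+B(y',y)+Q_v,\qquad\mu|v-w|^2\lesssim Q_v.
\end{aligned}\tag{10}$$

For (a), take $y=y_1(w)$ and $y'=y_\ell(w)$. Then $|k|\le2\mu(|w-y|+|w-y'|)$, and so
$$\langle k,v-y'\rangle\lesssim h_1(w)+\ell h_\ell(w)+Q_v.$$
Insert this in (10) and take the infimum over $v$.

For (b), take $y'=y_1(w)$. Then $k=k_0-(\mu-\rho)(w-y')$, where $k_0=\nabla f(y)+\rho(y-w)$. Since $\rho\le\mu/4$, Young's inequality gives
$$\langle k,v-y'\rangle\le-\tfrac14h_1(w)+2|k_0|^2/\mu+2\mu|v-w|^2.$$
By (10), both $h_1(w)$ and $\mathcal G^{y'}(z)$ are $\lesssim B(v,y)+Q_v+|k_0|^2/\mu$. Take the infimum over $v$.

Finally, let $y'=y_1(w_0)$. Then
$$B(w_0,y')+\tfrac12h_1(w_0)\le f(w_0)-f(y')\le\Delta.$$
Choose $v=w_0$ in $\mathcal G^{y'}(z_0)$. By (4) and (9), $e_0\lesssim\Delta$. ∎

**Lemma 3 (Bound from a Single Scale).** There is an integer $\ell_0\lesssim1$ such that, for $\ell_0\le\ell\le M$,
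$$\mathcal E\lesssim\sum_{r<R}\mathbb Eh_\ell(w_r)+\ell\tau\Delta+R\nu.$$

*Proof.* Let $1\le\ell\le M$, $y=y_\ell(w_s)$ and $N\le\ell\tau$. Lemma 2(b) gives
$$e_r\lesssim\mathcal G^y(z_r)+h_\ell(w_s)/\ell+\rho^2|w_r-y|^2/\mu.$$
Sum over $s\le r<s+N$. Using Lemma 1, Lemma 2(a) and $\ell(\rho/\mu)^2\le1$, we obtain
$$\sum_{r=s}^{s+N-1}\mathbb Ee_r\lesssim\tau\,\mathbb E[\ell h_\ell(w_s)+e_s]+N\nu.\tag{11}$$
The function $h_\ell$ grows at most quadratically. Induction with $\ell=N=2$ therefore shows that every $\mathbb Ee_r$ is finite.

Each $r$ with $\ell\tau\le r<R$ lies in $\ell\tau$ of the windows $[s,s+\ell\tau)$ with $0\le s<R$. For these indices, sum (11) over the windows and divide by $\ell\tau$. For the remaining indices, use (11) with $s=0$ and $N=\min\{\ell\tau,R\}$. Together,
$$\mathcal E\lesssim\sum_{r<R}\mathbb Eh_\ell(w_r)+\frac{\mathcal E}\ell+\ell\tau\Delta+R\nu.$$
The term $\mathcal E/\ell$ is absorbed once $\ell$ is at least twice the hidden factor. ∎

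**Lemma 4 (Bound on All Scales Together).** We have
$$\sum_{r<R}\mathbb E[\Phi_1(w_r)-\Phi_M(w_r)]\lesssim\mathcal E+M\tau\Delta+R\nu.$$

*Proof.* Fix $s\ge0$ and $0\le N\le\tau$. Put $y=y_1(w_s)$ and $y'=y_M(w_s)$. By (3),
$$\frac{\mu\tau}2\mathbb E_s\big[|w_{s+N}-y'|^2-|w_s-y'|^2\big]\le\frac{\mu\tau}2\mathbb E_s|w_{s+N}-y|^2+\sum_{r=s}^{s+N-1}\mathbb E_s\langle\nabla F(x_r),y'-y\rangle.$$
Convexity of $F^y$ gives
$$\langle\nabla F^y(x_r),y'-y\rangle\le B(y',y)+D_{F^y}(y,x_r).$$
Adding $\langle\delta_r,y'-y\rangle$ and using Young's inequality,
$$\langle\nabla F(x_r),y'-y\rangle\le f(y')-f(y)+\rho|y'-y|^2+D_{F^y}(y,x_r)+\tfrac\rho2\|x_r-y\|^2.$$
Since $2\rho\le\mu/(2M)$,
$$f(y')-f(y)+\rho|y'-y|^2\le\Phi_M(w_s)-\Phi_1(w_s)+h_1(w_s).$$
By (9) and Lemma 1 with $\ell=1$, all terms other than the envelope difference contribute at most $C(\tau e_s+N\nu)$ in total.

Next, use $y'$ as a candidate in the definition of $\Phi_M(w_{s+N})$:
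$$\Phi_M(w_{s+N})-\Phi_M(w_s)\le\frac\mu{2M}\big(|w_{s+N}-y'|^2-|w_s-y'|^2\big).$$
Combining these estimates and dividing by $\tau$ gives
$$M\,\mathbb E[\Phi_M(w_{s+N})-\Phi_M(w_s)]\le-\frac N\tau\mathbb E[\Phi_1(w_s)-\Phi_M(w_s)]+C(\mathbb Ee_s+\nu).\tag{12}$$

Sum (12) with $N=\tau$ over $s<R$. The left side telescopes along residue classes modulo $\tau$. As $\Phi_M\ge f^\star$, the sum in the statement is at most
$$M\sum_{s<\min\{\tau,R\}}\big(\mathbb E\Phi_M(w_s)-f^\star\big)+C(\mathcal E+R\nu).$$
For $s<\tau$, apply (12) from time $0$ with length $s$. Since $\Phi_1\ge\Phi_M$, this gives
$$M\big(\mathbb E\Phi_M(w_s)-f^\star\big)\le M\Delta+C(e_0+\nu).$$
The claim follows from $e_0\lesssim\Delta$. ∎

**Proof of Theorem 1.** Let $M=2^J\ell_0$. Using $y_\ell(w)$ as a candidate for $\Phi_{2\ell}(w)$ shows that $h_\ell\le4(\Phi_\ell-\Phi_{2\ell})$. Therefore
$$\sum_{j=0}^{J-1}h_{2^j\ell_0}\le4(\Phi_1-\Phi_M).$$
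Add Lemma 3 over these $J$ scales and apply Lemma 4. This yields
$$J\mathcal E\le C_1\mathcal E+C_1J(M\tau\Delta+R\nu),$$
where $C_1$ is polynomial in $K$ and independent of $J$. Choose $J=\lceil2C_1\rceil$. Then
$$\mathcal E\le2C_1(M\tau\Delta+R\nu).$$

Taking $y=y_1(w_r)$ in the definition of $\mathcal S$ and using (9), we get $\mathcal S(x_r)\lesssim\mu e_r$. Since $\mu\tau=1/\eta'$, both (8) and (6) hold when $C_K$ is a large enough multiple of $M$. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 ECL in Operator Notation

In this section, $\lesssim$ hides absolute constants. Give the edge variables the norm $\|v\|^2=\frac1n\sum_{ij}P_{ij}|v_{ij}|^2$. Define $(Ja)_{ij}=a_i$ and $(Sv)_{ij}=v_{ji}$. Then $J$ is an isometry, $S$ is a symmetric involution that fixes constants, and $J^*SJ=P$. Put
$$m=\frac{v+Sv}2,\qquad u=\frac{v-Sv}2,\qquad c=\frac q\eta J^*u,\qquad t=SJa^+-m.$$
Here $\bar c=0$. The updates become
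$$a^+-a=-\eta g-q(a^+-J^*v)=-\eta(g-c)-qJ^*St,\qquad v^+=v+b\odot t.$$

The operator $T=(J-SJ)/2$ satisfies $T^*T=\Lambda$, and $J^*u=T^*u$ for antisymmetric $u$. The antisymmetric part of $t$ is $-Ta^+$. With $\Lambda^\dagger$ the pseudoinverse, these facts imply:

- $\|\Pi a^+\|^2\le\|t\|^2/p$.
- The mean of $c^+-c$ over $b$ is $-\frac{q^2}\eta\Lambda a^+$.
- $\|\Lambda^\dagger J^*u\|^2\le\|u\|^2/p$ for antisymmetric $u$.
- Every zero-mean $h$ equals $J^*u$ for the antisymmetric vector $u=T\Lambda^\dagger h$, and $\|u\|^2\le\|h\|^2/p$.

### C.2 Convergence Analysis for Convex Cases

**Lemma 5.** Suppose that $\tau\ge(1+\eta L)/(pq^2)$, $\beta\in\{1,1/\tau\}$ and $\eta\beta L\le\frac14$. Put
$$\mu=\frac2{\eta\tau},\qquad L_+=L+\mu,\qquad\omega=\min\Big\{1,\ \frac4n+\frac{8\eta L_+}{pq}\Big\}.$$
Then (2) has an $(L,\tau,\eta\omega\sigma^2,K)$ convex guarantee with an absolute constant $K$.

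*Proof.* Let $\kappa=\omega\eta/(pq^2\tau)$. The hypotheses give
$$\kappa\le\omega\eta,\qquad\kappa L\le1,\qquad\kappa L_+\le2,\qquad\frac1{pq\tau}\le\omega.$$
The residual
$$Q(z;y,c')=\mu\big(\|a-y\|^2+\|m-y\|^2\big)+\kappa\|c-c'\|^2+\mathbf 1_{\beta<1}L_+\|o-y\|^2$$
therefore satisfies (4).

Fix a convex problem, a minimizer $x^\star$ and a horizon $N$. Let $\Gamma$ be the bracket on the right of (5). Call a nonnegative sequence *controlled* if its expected sum over $r<N$ is $\lesssim\Gamma$. Write
$$c^\star=\nabla F(x^\star),\quad H=\nabla F(x)-c^\star,\quad\mathcal L(x)=D_F(x,x^\star),\quad\mathcal L'(x)=D_F(x^\star,x).$$
Smoothness and convexity give
$$\|H\|^2\le2L\mathcal L'(x),\qquad\mathcal L(x')\le2\mathcal L(x)+L\|x'-x\|^2.$$
Finally, define
$$\mathcal D=\frac1{2\eta}\mathbb E_r\big[\|a^+-a\|^2+q\|t\|^2\big],$$
so that $\mathbb E_r\|\Pi a^+\|^2\le2\eta\mathcal D/(pq)$.

**Step 1: Energy inequality.** Choose an antisymmetric $u^\star$ with $\frac q\eta J^*u^\star=c^\star$ and $\|u_0-u^\star\|^2\le\eta^2\|c_0-c^\star\|^2/(pq^2)$. Let $A=a^+-x^\star$ and $Y=v-x^\star-u^\star$, and set
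$$U=\frac{\|a-x^\star\|^2+\|Y\|^2}{2\eta},\qquad\bar U=\frac{|\bar a-x^\star|^2+|\bar v-x^\star|^2}{2\eta}.$$
We have
$$a^+-a=-\eta(g-c^\star)-q(A-J^*Y),\qquad\langle Y+t,t\rangle=\langle A-J^*Y,A\rangle.$$
Expanding the squares gives
$$\mathbb E_rU^+=U-\mathbb E_r\langle g-c^\star,A\rangle-\mathcal D.\tag{13}$$
In both link models, the mean of $|\bar v^+-\bar v|^2$ over $b$ is at most $q|\bar a^+-\bar v|^2+q\|t\|^2/n$. The same expansion for the averages therefore gives
$$\mathbb E_r\bar U^+\le\bar U-\mathbb E_r\langle\bar g,\bar A\rangle-\frac{\mathbb E_r|\bar a^+-\bar a|^2}{2\eta}+\frac{\mathcal D}n.\tag{14}$$
Next, $o^+-x=\beta(a^+-a)=(1-\beta)(o-x)+\beta(a^+-x)$. Smoothness and convexity of $\mathcal L$ at $x$ imply
$$\frac{\mathcal L(o^+)-\mathcal L(o)}\beta\le\langle H,A\rangle-\mathcal L(o)-\mathcal L'(x)+\frac{\beta L}2\|a^+-a\|^2.\tag{15}$$

Let $V=\omega U+(1-\omega)\bar U+\mathcal L(o)/\beta$. Add (13)–(15) with the corresponding weights, and write $g-c^\star=H+\delta+\xi$.

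- The terms in $H$ leave $(1-\omega)\mathbb E_r\langle H,\Pi a^+\rangle\le\frac12\mathcal L'(x)+(1-\omega)\frac{2\eta L}{pq}\mathcal D$.
- The noise terms are $-\omega\mathbb E_r\langle\xi,a^+-a\rangle-(1-\omega)\mathbb E_r\langle\bar\xi,\bar a^+-\bar a\rangle$. Together with the negative square in (14), they are at most $3\nu+\omega\mathcal D/4$, where $\nu=\eta\omega\sigma^2$.
- The remaining positive coefficients of $\mathcal D$ satisfy $\eta\beta L\le\frac\omega4$ and $(1-\omega)(\frac1n+\frac{2\eta L}{pq})\le\frac\omega4$.

Thus
$$\mathbb E_rV^+\le V-\mathcal L(o)-\tfrac12\mathcal L'(x)-\tfrac\omega4\mathcal D+\|\delta\|\,\mathbb E_r\|A\|+3\nu.$$
Since $\|A\|^2\le2\eta V^+ +\|\Pi a^+\|^2$, Young's inequality gives
$$\|\delta\|\,\mathbb E_r\|A\|\le4\eta(N+\tau)\|\delta\|^2+\frac{\mathbb E_rV^+}{8N}+\frac\omega8\mathcal D.$$

Let $y^0$ attain $\mathcal G(z_0)$. Comparing $a_0$ and $m_0$ with $y^0$ shows that $\omega U_0+\bar U_0\lesssim\Gamma$. Also $\mathcal L(o_0)/\beta\lesssim\Gamma$. For $\beta=1$ this follows from $\eta L\le\frac14$, and for $\beta=1/\tau$ from $\mathcal L(o_0)\le2\mathcal L(y^0)+L\|o_0-y^0\|^2$.

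Sum the recursion up to each time at most $N$, and absorb $\frac18\max_{r\le N}\mathbb EV_r$. We obtain
$$\max_{r\le N}\mathbb E|w_r-x^\star|^2/\eta\le\max_{r\le N}\mathbb EV_r\lesssim\Gamma,\tag{16}$$
and $\mathcal L(o)$, $\mathcal L'(x)$ and $\omega\mathcal D$ are controlled. It remains to control $\mathcal G(z_r)$.

**Step 2: Internal variables.** Both $a$ and $m$ are within $\|a^+-a\|+2\|t\|/\sqrt p$ of $\bar a^+$, and so is $w$. Hence
$$\mu\big(\|a-w\|^2+\|m-w\|^2\big)\lesssim\frac{\mathcal D}{pq\tau}\le\omega\mathcal D.$$
Taking the conditional mean of $\eta(c-g)=a^+-a+qJ^*St$ gives
$$\kappa\|c-c^\star\|^2\lesssim\omega\mathcal D+\mathcal L'(x)+\eta\|\delta\|^2.$$
Both left sides are therefore controlled.

**Step 3: A common point with small loss.** Define $\tilde o^+=\tilde o+(a^+-\tilde o)/\tau$. If $\beta=1/\tau$, take $\tilde o=o$. If $\beta=1$, start from $\tilde o_0=y^0$. For nonnegative sequences,
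$$X_{r+1}\le\Big(1-\frac1\tau\Big)X_r+\frac{X'_r}\tau\quad\Longrightarrow\quad\sum_{r<N}X_r\le\tau X_0+\sum_{r<N-1}X'_r.\tag{17}$$
By Step 1, convexity and (17), $\mathcal L(\tilde o)$ is controlled.

We claim that $L_+\|\Pi\tilde o\|^2$ is controlled as well. If $\omega<1$, this follows from (17) and $L_+\mathbb E_r\|\Pi a^+\|^2\le\omega\mathcal D$. If $\omega=1$, put
$$h=\frac{\eta}{q^2\tau}\Lambda^\dagger(c-c^\star),\qquad k=\Pi\tilde o+h.$$
The mean change of $h$ cancels the term $\Pi a^+/\tau$ in the change of $\Pi\tilde o$. Thus
$$k^+=\Big(1-\frac1\tau\Big)k+\frac h\tau+\zeta,\qquad\mathbb E_r\zeta=0,\qquad\mathbb E_r\|\zeta\|^2\le\frac{\mathbb E_r\|t\|^2}{pq\tau^2}\le\frac{2\kappa\mathcal D}\tau.$$
Since $L_+\|h\|^2\le2\kappa\|c-c^\star\|^2$,
$$L_+\mathbb E_r\|k^+\|^2\le\Big(1-\frac1\tau\Big)L_+\|k\|^2+\frac{2\kappa\|c-c^\star\|^2+4\mathcal D}\tau.$$
We have $L_+\|k_0\|^2\lesssim\mathcal G(z_0)$, so (17) proves the claim.

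Let $y_r$ be the mean of $\tilde o_r$. Then $f(y_r)-f^\star\le2\mathcal L(\tilde o_r)+L\|\Pi\tilde o_r\|^2$ is controlled.

**Step 4: This point is close to the center.** Let $W=(|w-y|^2-|w-x^\star|^2)/\eta$, which is affine in $w$. By (3) and convexity, updating $w$ changes $W$ in expectation by
$$\langle\nabla F(x)+\delta,y-x^\star\rangle\le f(y)-f^\star+\mathcal L'(x)+\|\delta\|\,|y-x^\star|.$$
The last term satisfies
$$\|\delta\|\,|y-x^\star|\le\frac\mu4|w-y|^2+\frac{|w-x^\star|^2}{\eta N}+\eta(N+\tau)\|\delta\|^2.$$
Updating $y$ to $y^+=y+(\bar a^+-y)/\tau$ gives
$$\Big(1+\frac1\tau\Big)|w^+-y^+|^2\le|w^+-y|^2+\frac2\tau|w^+-\bar a^+|^2.$$
After division by $\eta$, this contributes $-\frac\mu2|w^+-y^+|^2+\mu|w^+-\bar a^+|^2$ to the change of $W$.

Sum over $r<N-1$. We have $W_0\le|w_0-y_0|^2/\eta\lesssim\Gamma$, and $-\mathbb EW_{N-1}\lesssim\Gamma$ by (16). With Steps 1–3, it follows that $\mu|w_r-y_r|^2$ is controlled.

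Choosing $y=y_r$ in the definition of $\mathcal G(z_r)$ now proves (5). ∎

### C.3 Non-Convex Case

**Proof of Theorem 2.** Let $K$ be the constant of Lemma 5 and put $\gamma=2/(5C_K)$. The assumptions give
$$\frac{4(1+\eta L)}{pq^2}\le\tau\le\frac{5\gamma}{\eta\rho}.$$
Thus Lemma 5 applies, and $C_K\rho\le\mu\le\rho/(2\gamma)$. The initial residual is $\kappa\|c_0-c^\star(x^0)\|^2$, with $\kappa\le1/L$. Theorem 1 with $\nu=\eta\omega\sigma^2$ gives the result. ∎

**Proof of Corollary 1.** For $\beta=1$, the conditions hold for all $\eta\le\eta_{\max}$, for some $\eta_{\max}$ with $1/\eta_{\max}\asymp L+\rho/(pq^2)$. The first claim follows with
$$\eta=\min\Big\{\eta_{\max},\ \sqrt{\frac{n\Delta}{\rho\sigma^2R}},\ \Big(\frac{pq\Delta}{\rho L\sigma^2R}\Big)^{1/3}\Big\}.$$
For $\sigma=0$, the expected number of messages per link is $qR=\mathcal O((qL+\rho/(pq))\Delta/\varepsilon^2)$. This gives the second claim.

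For the third claim, let $q=1$. The updates of $a$ and $v$ reduce to
$$a^+=\Big(I-\frac\Lambda2\Big)a-\frac\eta2(g-c),\qquad c^+=c-\frac1\eta\Lambda a^+.$$
Chebyshev mixing [21] replaces $P$ in these formulas by a polynomial $P'$ in $P$ of degree $\mathcal O(p^{-1/2})$. The matrix $P'$ fixes constants, and its other eigenvalues lie in $[-\frac12,\frac12]$.

Although $P'$ may have negative entries, the proof of Lemma 5 for $q=1$ uses only the operator properties in Sec. C.1. These hold with
$$Ja=(a,0),\qquad S=\begin{pmatrix}P'&(I-P'^2)^{1/2}\\(I-P'^2)^{1/2}&-P'\end{pmatrix},$$
where $\bar v$ is the mean of $J^*v$. Theorem 2 therefore applies with gap at least $\frac14$ and $\eta\asymp1/\sqrt{\rho L}$. Each iteration uses one gradient step and $\mathcal O(p^{-1/2})$ rounds. ∎

## D Proof of Theorem 3

We use Lemmas 2 and 3 of [20]. They provide a function $\Upsilon\ge0$ with $\Upsilon(0)\le10$, $\Upsilon'(0)=0$ and $\Upsilon'$ Lipschitz with an absolute constant $\ell\ge1$. For $0<\kappa\le1$, the function
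$$h(y)=\frac{\sqrt\kappa}2(y_1-1)^2+\frac12\sum_{j=1}^{2k}(y_{j+1}-y_j)^2+\kappa\sum_{j=1}^{2k}\Upsilon(y_j)$$
satisfies $|\nabla h(y)|>\kappa^{3/4}/4$ whenever $y_{2k}=y_{2k+1}=0$.

Take two opposite arcs of $n/4$ nodes. Give every node the first term and the $\Upsilon$ terms. Give each node of one arc the coupling terms with odd $j$, and each node of the other arc those with even $j$, multiplied by $4$. The resulting functions $h_i$ have mean $h$ and the same gradient at $0$. Their curvature lies in $[-\kappa\ell,9+\kappa\ell]$.

Set $f_i(y)=\lambda s^2h_i(y/s)$, with
$$\lambda=\frac L{20},\qquad\kappa=\frac\rho{\ell L},\qquad s=\frac{8\varepsilon}{\lambda\kappa^{3/4}},\qquad k=\Big\lfloor\frac{\lambda\sqrt\kappa\,\Delta}{2560\,\varepsilon^2}\Big\rfloor.$$
Assumption 1 holds, and $k\asymp\sqrt{\rho L}\,\Delta/\varepsilon^2$. For small $\varepsilon$,
$$f(0)-f^\star\le\lambda s^2\big(\sqrt\kappa/2+20\kappa k\big)\le\Delta.$$
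Moreover, $|\nabla f(y)|>2\varepsilon$ whenever the last two coordinates of $y$ vanish.

Coordinate $j+1$ can first become non-zero only at a node that holds coupling $j$ and already uses coordinate $j$. The arcs are at distance at least $n/4$. Reaching coordinate $k+1$ therefore takes more than $k$ gradient steps and at least $(k-1)n/4$ rounds. Since $p=\sin^2(\pi/n)$, it suffices to show that $\mathcal S(x)\ge\varepsilon^2$ before this happens.

Suppose otherwise. Then some $y$ has $|\nabla f(y)|\le\varepsilon$ and $\sum_{j>k}y_j^2\le\varepsilon^2/\rho^2$. Hence there is an index $k<j<2k$ with
$$y_j^2+y_{j+1}^2\le\frac{2\varepsilon^2}{(k-1)\rho^2}.$$
Obtain $y'$ by setting all coordinates after $j$ to zero. The gradient is unchanged before coordinate $j$ and vanishes after coordinate $j+1$. Its $j$-th entry changes by $\lambda y_{j+1}$, and its next entry is $-\lambda y_j$. Thus
$$|\nabla f(y')|\le\varepsilon+\frac{\lambda\varepsilon}\rho\sqrt{\frac2{k-1}}\le2\varepsilon$$
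for small $\varepsilon$. This is a contradiction. ∎

## E Proof of Theorem 4

DIANA satisfies (3) with $w=x$ and $\eta'=\eta$. Let $\kappa=\eta\chi/n$ and $\tau=\lceil1+\chi\rceil$, and assume $(\eta+6\kappa)L\le\frac12$. Then
$$Q(z;y,c')=\mu|x-y|^2+\kappa\|c-c'\|^2$$
satisfies (4).

Consider a convex problem, with $H$, $\mathcal L$, $\mathcal L'$ and $c^\star$ as in Sec. C.2. As in [11], expanding the squares gives
$$\begin{aligned}
\mathbb E_r\|c^+-c^\star\|^2&\le\frac{\chi\|c-c^\star\|^2+\|g-c^\star\|^2}{1+\chi},\\
\mathbb E_r|x^+-x^\star|^2&\le|x-x^\star|^2-2\eta\langle\bar g,x-x^\star\rangle+\eta^2|\bar g|^2+\eta\kappa\|g-c\|^2.
\end{aligned}$$
Put $V=|x-x^\star|^2/(2\eta)+2(1+\chi)\kappa\|c-c^\star\|^2$. We have $g-c^\star=H+\delta$ and
$$\|H\|^2/L\le\langle H,x-x^\star\rangle=\mathcal L(x)+\mathcal L'(x).$$
It follows that
$$\mathbb E_rV^+\le V-\tfrac12\big(\mathcal L(x)+\mathcal L'(x)\big)-\kappa\|c-c^\star\|^2+\|\delta\|\,|x-x^\star|+6\eta\tau\|\delta\|^2.$$
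Now use $\|\delta\|\,|x-x^\star|\le\eta N\|\delta\|^2+V/(2N)$ and sum as in Step 1 of Lemma 5. Since
$$\kappa\|c-c^\star\|^2\le\mathcal G(z)\le\mathcal L(x)+\kappa\|c-c^\star\|^2,$$
we obtain (5) with $\nu=0$ and an absolute constant $K$.

Theorem 1 applies when, in addition, $C_K\eta\tau\rho\le1$. Both step-size conditions can be met with $1/\eta\asymp L+\chi L/n+\chi\rho$, which gives the stated rate. ∎
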